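# Converting MCMC draws of a categorical variable into independent draws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effective sample size of a Markov chain Monte Carlo (MCMC) run of length $n$ is $N=n/c$, where $c$ is an integrated autocorrelation time. This number is defined by matching a variance, and it does not by itself justify any procedure designed for independent data. This paper shows that for a categorical variable it can be taken literally. A randomized procedure, which knows neither the transition kernel nor the target, turns the $n$ draws into $(1-o(1))N$ draws whose joint law is within $o(1)$, in total variation, of an independent sample from the target. The variable may be any function of a chain with a spectral gap. The number of categories may be nearly as large as $N$, since it suffices that each effective expected count exceeds a power of $\log N$. The constant is optimal, and the range is optimal up to logarithmic factors. If expected counts may tend to zero, no procedure yields more than $o(N)$ independent draws. In the range covered, every test of homogeneity for independent samples becomes a convergence diagnostic with asymptotically the same level and power.

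*Keywords:* effective sample size, thinning, chi-squared, comparison of experiments, sparse tables

## 1 Introduction

Model indicators, numbers of mixture components and similar quantities are sampled by MCMC and then summarized in frequency tables. The classical theory of such tables assumes independent observations. An analyst who wants to compare two chains can discard most of the draws, or can derive a correction for one statistic under one model of dependence.

Deonovic and Smith (2017) took the second route in order to avoid the first. They proved that Pearson's homogeneity statistic, divided by the autocorrelation time $c$, has its usual chi-squared limit when the draws follow an NDARMA model. Their aim was a diagnostic for reversible samplers in general. However, a categorical function of a reversible chain is usually neither NDARMA nor Markov. Different contrasts then have different autocorrelation times, and no scalar restores the chi-squared law.

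This paper corrects the draws instead of the statistic. It asks how many independent draws can be made from a run of length $n$. The answer is $n/c$ when the table is dense, with $c$ the largest autocorrelation time of a contrast. It is of smaller order when the table is sparse. The boundary lies, up to logarithmic factors, at one effective observation per category.

### 1.1 Other methods

Brooks, Giudici and Philippe (2003) thin the output before applying standard tests. Given only a spectral gap, the usual guarantee for thinning requires a spacing that exceeds the relaxation time by a logarithmic factor. Bounds on the distance between the counts of an expander walk and a multinomial vector (Golowich and Vadhan, 2022;  Jeronimo, Mittal and Roy, 2025) allow a spacing that does not grow with the run. It must still grow with the number of categories. A similar logarithm appears in the estimators of Pananjady, Muthukumar and Thangaraj (2024).

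Rao and Scott (1981), Tavaré and Altham (1983) and Weiß and Göb (2008) study chi-squared statistics under dependence with a fixed number of categories. The constant $c$ used below is the largest generalized design effect of Rao and Scott. Heck et al. (2019) define an effective sample size for model indicators by fitting a first-order Markov model.

Lovász and Winkler (1995) obtain exact stationary draws from an unknown finite chain. Their method observes the full state and waits on the scale of hitting times for each draw.

The question considered here is a comparison of experiments in the sense of Le Cam (1964). For a fixed number of categories, the central limit theorem suggests the answer $n/c$. The contribution of this paper is the uniform result and its threshold. Normal approximation does not reach that threshold. Even for independent draws, the bounds of Carter (2002) and Ouimet (2021) between multinomial and normal experiments require far fewer than $\sqrt N$ categories.

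The construction borrows three ideas. Lou, Bresler and Pananjady (2024) build reductions between statistical models from signed kernels that are close to probability kernels. Splitting heavy categories is a device of Diakonikolas and Kane (2016). The induction in Lemma 5.1 is of the kind used for polymer models by Gruber and Kunz (1971) and Dobrushin (1996).

Section 2 states the main theorem, the conversion procedure and the resulting diagnostic. Section 3 gives the matching impossibility results, and Section 4 discusses limitations. Proofs are in the supplementary material.

## 2 Methods

### 2.1 Model

Let $Z_t$ be a stationary Markov chain on an arbitrary state space, with kernel $P$ and stationary law $\pi$. Only a categorical function $X_t=f(Z_t)\in\mathbb N$ is observed. Its law is $\mathbf p$, and the categories that occur need not be known in advance. Let $\mathcal M(r,c,\lambda)$ be the class of such processes that satisfy the following conditions.

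- **(A1)** Every nonzero $p_j$ is at least $1/r$. In particular, at most $r$ categories occur.
- **(A2)** $\|Ph\|_{L^2(\pi)}\le\lambda\|h\|_{L^2(\pi)}$ whenever $\pi(h)=0$, where $\lambda<1$.
- **(A3)** $\operatorname{Var}\sum_{t=1}^{\ell}h(X_t)\le c(\ell+1)\operatorname{Var}h(X_1)$ for all $h$ and $\ell$.

Throughout,
$$
\tau=\frac{1+\lambda}{1-\lambda},\qquad 1\le c\le\tau,\qquad N=\frac nc .
$$

Condition (A2) implies (A3) with $c=\tau$. For a reversible chain, (A3) also holds with
$$
c=\max\Big\{1,\ \sup_h\Big(1+2\sum_{t\ge1}\operatorname{corr}\big(h(X_1),h(X_{1+t})\big)\Big)\Big\}.
$$
Indeed, a spectral value $x$ contributes $\ell(1+x)/(1-x)-2x(1-x^\ell)/(1-x)^2$ to the variance, and the second term, with its sign, is at most one. The displayed constant is the analogue of the one used by Deonovic and Smith. Reversibility is not otherwise needed for the main theorem.

A *conversion of size $k$ and error $\delta$* is a randomized map from $(X_1,\ldots,X_n)$ to $(Y_1,\ldots,Y_k)$ such that
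$$
\|\mathcal L(Y_1,\ldots,Y_k)-\mathbf p^{\otimes k}\|_{\rm TV}\le\delta
$$
for every member of $\mathcal M(r,c,\lambda)$. One map must serve the whole class.

### 2.2 Conversion Procedure

**Theorem 2.1 (Conversion to Independent Draws).** *There is an absolute constant $C$ with the following property. Let $0<\eta<1/2$ and $N\ge2$, and suppose that*
$$
\frac Nr\ \ge\ C\Big(\frac\tau c\Big)^4\Big(\frac{\log N}{\eta}\Big)^7. \tag{1}
$$
*Then $\mathcal M(r,c,\lambda)$ admits a conversion of size $\lfloor(1-\eta)N\rfloor$ and error $\eta$.*

The theorem is proved in Section 5.2. The procedure below, for $\eta\le1/100$, has size $(1-O(\eta))N$ and error $O(\eta)$. The theorem follows on dividing $\eta$ by an absolute constant and discarding surplus draws.

**(i) Form block tables.** Put $g=\lceil10\tau\log N\rceil$ and $\ell=\lceil g/\eta\rceil$. Cut the run into $J'=\lfloor n/(\ell+g)\rfloor$ blocks of $\ell$ draws, each followed by $g$ unused draws. Record the vector of relative frequencies in each block. Average the first $J_0=\lceil\eta J'\rceil$ vectors to obtain a pilot estimate $\mathbf q$. Call the remaining $J=J'-J_0$ vectors $\mathbf V_1,\ldots,\mathbf V_J$. Set
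$$
L=(1-2\eta)\frac\ell c,\qquad \gamma=(1-2\eta)L,\qquad \kappa=\gamma J,\qquad m=\frac\kappa r,
$$
$$
\sigma^2=\frac{\eta m}9,\qquad M=\lceil2N\rceil,\qquad \varepsilon=\frac{10\sqrt{\log M}}{\sigma}.
$$

**(ii) Split heavy categories.** Divide category $j$ into $\lceil rq_j\rceil$ cells, and share its entries in $\mathbf q$ and the $\mathbf V_b$ equally among them. There are $d\le2r$ cells.

**(iii) Compute the kernel.** Let $\Omega=(2\pi/M)\mathbb Z\cap(-\pi,\pi]$. Put $\chi(0)=1$, $\chi(\omega)=1-M^{-4}$ for $0<|\omega|\le\varepsilon$, and $\chi(\omega)=0$ otherwise. Write $u_j=e^{\mathrm i\omega_j}-1$. For an array $v=(\mathbf v_1,\ldots,\mathbf v_J)$ of probability vectors and $\mathbf x\in\{0,\ldots,M-1\}^d$, define
$$
K_v(\mathbf x)=\frac1{M^d}\sum_{\boldsymbol\omega\in\Omega^d}e^{-\mathrm i\boldsymbol\omega\cdot\mathbf x}\,e^{\kappa\mathbf q\cdot\mathbf u}\prod_{j=1}^d\chi(\omega_j)\prod_{b=1}^J\big\{1+\gamma(\mathbf v_b-\mathbf q)\cdot\mathbf u\big\}. \tag{2}
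$$
These numbers are real and sum to one.

**(iv) Draw the output.** Draw a table of counts from $K_V$, where $V=(\mathbf V_1,\ldots,\mathbf V_J)$. Merge the cells back into categories, list the observations in random order, and keep the first $\lfloor(1-\eta)\kappa\rfloor$.

If a step cannot be carried out, for example because $K_V$ has a negative entry, return a fixed arbitrary sequence.

The kernel is affine in each block table. For independent blocks its mean therefore depends on the chain only through $\mathbf p$, whatever the dependence within a block. This mean is close to the law of independent Poisson counts with means $\kappa p_j$. The difficulty is that $\gamma$ is large, so the factors in (2) are in general transforms of signed measures. The main step of the proof shows that $K_V$ is nevertheless positive everywhere, with high probability.

### 2.3 Convergence Diagnostic

**Corollary 2.2 (Test of Homogeneity).** *Let $s$ independent segments of length $n$ belong to $\mathcal M(r,c,\lambda)$, with possibly different kernels and with frequency distributions $\mathbf p^{(1)},\ldots,\mathbf p^{(s)}$. Assume (1), and convert each segment. The rejection probability of any test applied to the converted draws is within $s\eta$ of its rejection probability for independent samples of size $\lfloor(1-\eta)N\rfloor$ from $\mathbf p^{(1)},\ldots,\mathbf p^{(s)}$. The same holds for the risk of any decision rule with loss in $[0,1]$.*

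This follows by adding the $s$ total variation errors. For example, a permutation test of nominal level $\alpha$ based on Pearson's statistic has level at most $\alpha+s\eta$. Its power at every alternative in the class is within $s\eta$ of the power for independent samples.

When the list of $r_0$ categories is known, (A1) can be dispensed with for the purpose of testing homogeneity. Replace each draw, independently with probability $\eta$, by a uniformly chosen category. The new process satisfies (A1) with $r=r_0/\eta$, and it still satisfies (A2) and (A3). The null hypothesis is preserved, and total variation distances between the $\mathbf p^{(i)}$ are multiplied by $1-\eta$.

## 3 Optimality

Both propositions in this section hold even for conversions that are only required to work for the reversible members of $\mathcal M(r,c,\lambda)$.

**Proposition 3.1 (Sharp Constant).** *For every $\eta>0$ there are $\delta>0$ and $N_0$ such that, if $r\ge3$ and $N\ge N_0$, every conversion with error $\delta$ has size at most $(1+\eta)N$.*

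**Proposition 3.2 (Sparse Tables).** *There is an absolute constant $C$ such that, if $c\ge3$, $N\ge C$ and $r\ge CN$, every conversion with error $1/4$ has size at most*
$$
\frac{CN}{\min\{\log N,\ \log(r/N)\}}.
$$

For comparison, consider keeping every $g$th draw. By (A2), the conditional law of a retained draw given the earlier ones has expected $\ell_1$ distance from $\mathbf p$ at most $\lambda^g\sum_j\sqrt{p_j}\le\lambda^g\sqrt r$. Thinning to $k$ draws thus has error at most $k\lambda^g\sqrt r$.

Take $c=\tau\ge3$ and $r=N^a$, with $a>0$ fixed and $N\to\infty$. The largest size attainable with vanishing error is then
$$
\begin{cases}(1+o(1))\,N, & a<1,\\[2pt] \Theta_a(N/\log N), & a>1.\end{cases}
$$
Thinning is optimal up to a constant factor in the second case. In the first case its logarithmic loss can be removed entirely.

Some restriction on $r$ is needed even if only one test is to be carried out. Let the state be a binary $h\times2h$ matrix $A$, and at each step add $uv^\intercal$ modulo 2, with $u$ and $v$ uniform. This is a lazy walk on the bilinear forms graph (Delsarte, 1978). The character indexed by a matrix $B$ has eigenvalue $2^{-\operatorname{rank}B}$, so $\lambda=1/2$. Let the category be $(A,A\theta)$, for an unknown binary vector $\theta$.

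Three independent draws determine $\theta$ with probability at least $1-2^{-h}$. A run of length $h/2$ reveals at most $3h/2$ random linear forms in $\theta$. These span the first coordinate with probability at most $2^{-h/2}$. For testing that coordinate, an arbitrarily large effective sample size can therefore be worth less than three independent draws.

## 4 Discussion

Dividing a chi-squared statistic by $c$ gives the right null law only under special models of dependence. The sample size $n/c$ behind that correction is valid much more widely. For dense tables it is attainable for every sampler in the class and for all decision problems at once.

There are four limitations.

1. The results leave a polylogarithmic window around $r=N$, and the exponents in (1) are not claimed to be best possible.
2. Valid bounds $r$, $c$ and $\lambda$ must be supplied. A rejection in Corollary 2.2 may mean that the frequencies differ or that these bounds fail.
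3. The segments are assumed stationary. Another initial law adds its total variation distance from $\pi$ to the error. Agreement between segments does not exclude a mode that all of them missed.
4. The theorem concerns the information in a run. Direct evaluation of (2) takes time exponential in the number of cells, and no efficient implementation is established here.

## 5 SUPPLEMENTARY MATERIAL

### 5.1 Preliminary results

The following is the matrix Freedman inequality (Tropp, 2011). Let $Y_b$ be a martingale of symmetric $d\times d$ matrices with $Y_0=0$. Suppose that its increments have norm at most $R$, and that the sum of their conditional expected squares has norm at most $w$. Then
$$
\Pr\{\max_b\lambda_{\max}(Y_b)\ge x\}\le d\exp\Big\{-\frac{x^2}{2w+2Rx/3}\Big\}. \tag{3}
$$

Below, $\alpha$ and $\beta$ are multi-indices, and $|\alpha|=\sum_j\alpha_j$.

**Lemma 5.1.** *Let $\mu_j(t)$ be real numbers with $\mu_j(0)=1$ and $|\mu_j(t)|\le B^t$. Define a linear functional on power series by $\langle\mathbf z^\beta\rangle=\prod_j\mu_j(\beta_j)$. Let $R(\mathbf z)=\sum_{\alpha\ne0}R_\alpha\mathbf z^\alpha$ have real coefficients that satisfy*
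$$
\sum_{\alpha:\,\alpha_j\ge1}|R_\alpha|(3B)^{|\alpha|}\le\frac13\qquad(j=1,\ldots,d). \tag{4}
$$
*Then $\langle e^R\rangle>0$.*

*Proof.* All series below converge absolutely by (4). For $A\subseteq\{1,\ldots,d\}$, let $R_A$ consist of the terms of $R$ that involve only variables in $A$. Put $Q_A=\langle e^{R_A}\rangle$. The claim, proved by induction on $|A|$, is that $Q_A>0$ and
$$
|\langle\mathbf z^\beta e^{R_A}\rangle|\le B^{|\beta|}\,3^{|A\cap\operatorname{supp}\beta|}\,Q_A\quad\text{for all }\beta. \tag{5}
$$
This is clear when $A$ is empty.

Take any $j\in A$ and put $A'=A\setminus\{j\}$. By (4),
$$
e^{R_A}=e^{R_{A'}}\Big(1+\sum_{\alpha\ne0}E_\alpha\mathbf z^\alpha\Big),\qquad \sum_{\alpha\ne0}|E_\alpha|(3B)^{|\alpha|}\le e^{1/3}-1<\frac12 .
$$
Applying (5) for $A'$ term by term gives $Q_A\ge Q_{A'}/2>0$. It also gives
$$
|\langle\mathbf z^\beta e^{R_A}\rangle|\le\tfrac32B^{|\beta|}3^{|A'\cap\operatorname{supp}\beta|}Q_{A'}\le B^{|\beta|}3^{1+|A'\cap\operatorname{supp}\beta|}Q_A .
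$$
If $\operatorname{supp}\beta$ meets $A$, choosing $j$ in the intersection proves (5). Otherwise $\langle\mathbf z^\beta e^{R_A}\rangle=\langle\mathbf z^\beta\rangle Q_A$, and (5) again holds. ∎

**Lemma 5.2.** *Let $M\ge100$, $\sigma\ge1$ and $\varepsilon=10\sigma^{-1}\sqrt{\log M}<\pi$. Then*
$$
\psi(y)=\sum_{\omega\in\Omega}\chi(\omega)e^{-\sigma^2\omega^2/2-\mathrm i\omega y}
$$
*is positive on $\mathbb R$, and $|\psi^{(t)}(y)|\le(22\varepsilon)^t\psi(y)$ for all real $y$ and all $t\ge1$.*

*Proof.* Put $\zeta=M^{-4}$, and let $\phi_\sigma$ be the centered normal density with variance $\sigma^2$. By Poisson summation, for complex $y$,
$$
\vartheta(y):=\sum_{\omega\in(2\pi/M)\mathbb Z}e^{-\sigma^2\omega^2/2-\mathrm i\omega y}=M\sum_{l\in\mathbb Z}\phi_\sigma(y+lM).
$$
The function $\psi$ is $\zeta+(1-\zeta)\vartheta$ with the frequencies $|\omega|>\varepsilon$ removed.

Let $y$ be real and let $w$ be complex with $|w|\le\sigma^2\varepsilon/4$. At $y+w$ the removed terms total at most
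$$
\sum_{|\omega|>\varepsilon}e^{-\sigma^2\omega^2/4}\le e^{-\sigma^2\varepsilon^2/8}(1+M)\le M^{-9}.
$$
In particular, $\psi(y)\ge\zeta/2+(1-\zeta)\vartheta(y)>0$.

For $v\in y+M\mathbb Z$,
$$
|\phi_\sigma(v+w)|\le\phi_\sigma(v)\exp\{(|v||w|+|w|^2/2)/\sigma^2\}.
$$
If $|v|\le\sigma^2\varepsilon$, the right side is at most $\phi_\sigma(v)e^{2\varepsilon|w|}$. Otherwise it is at most $(2\pi\sigma^2)^{-1/2}e^{-v^2/(5\sigma^2)}$, and such terms contribute at most $M^{-9}$ to $|\vartheta(y+w)|$. Hence
$$
|\psi(y+w)|\le2\zeta+(1-\zeta)\vartheta(y)e^{2\varepsilon|w|}\le4e^{2\varepsilon|w|}\psi(y).
$$

For $|w|>\sigma^2\varepsilon/4$ the same final bound holds, because $|\psi(y+w)|\le Me^{\varepsilon|w|}\le M^{-24}e^{2\varepsilon|w|}$. Cauchy's estimate on the circle $|w|=t/(2\varepsilon)$ now gives
$$
|\psi^{(t)}(y)|\le4(2e\varepsilon)^t\psi(y)\le(22\varepsilon)^t\psi(y).\qquad∎
$$

### 5.2 Proof of Theorem 2.1

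Take $\eta\le1/100$. The definitions and (1) give
$$
1\le L\le12\,\frac{\tau}{c}\,\frac{\log N}{\eta},\qquad (1-O(\eta))N\le\kappa\le N,
$$
and therefore
$$
m\ge C'L^4\Big(\frac{\log N}{\eta}\Big)^3. \tag{6}
$$
Here $C'$ is as large as desired when $C$ is large. In particular, Lemma 5.2 applies, $L\varepsilon$ is small, and $3L^2\le\sigma^2$. Vectors are indexed by the support of $\mathbf p$, and $D=\operatorname{diag}(\mathbf p)$.

**Reduction to exact conditional means.** In this step $\mathbf V_b$ ranges over all $J'\le N$ blocks. By (A3), $\operatorname{Cov}(\mathbf V_b)\preceq(1+\eta)(c/\ell)D$.

Let $\mathrm E_{b-1}$ denote conditional expectation given the chain up to the end of block $b-1$. If $H$ is a function of block $b$ with $|H|\le1$, then (A2) gives
$$
\mathrm E|\mathrm E_{b-1}H-\mathrm EH|\le\lambda^g\le N^{-10}.
$$
Apply this to every $V_{bj}$ and every $(V_{bj}-p_j)(V_{bl}-p_l)$. There are at most $2N^3$ such variables. With probability at least $1-2N^{-2}$, all their conditional means are within $N^{-5}$ of their means.

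Modify the tables as follows. If these bounds fail for block $b$, replace $\mathbf V_b$ by $\mathbf p$. Otherwise replace it, using an independent coin of probability $N^{-3}$, by
$$
\mathbf p+(N^3-1)(\mathbf p-\mathrm E_{b-1}\mathbf V_b).
$$
This is a probability vector by (A1). Include the coins in the filtration. The modified table has conditional mean exactly $\mathbf p$. Its conditional covariance exceeds the original unconditional covariance by at most $3N^{-3}I\preceq3N^{-2}D$. Thus the modified tables satisfy
$$
\mathrm E_{b-1}\mathbf V_b=\mathbf p,\qquad \mathrm E_{b-1}(\mathbf V_b-\mathbf p)(\mathbf V_b-\mathbf p)^\intercal\preceq L^{-1}D. \tag{7}
$$
The probability that any table changes is at most $3N^{-2}$. It therefore suffices to analyze the procedure under (7).

**The pilot estimate.** Put $\Delta=L\sum_j(q_j-p_j)^2/p_j$. Orthogonality of martingale increments gives
$$
\mathrm E\Delta\le\frac r{J_0}\le\frac L{\eta m}\le\eta^2 .
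$$
By (3) in dimension one, the probability that $|q_j-p_j|>\eta p_j$ for some $j$ is at most $2r\exp\{-\eta^3m/(3L)\}\le\eta$. So, with probability at least $1-2\eta$, we have $\Delta\le\eta$ and $|q_j-p_j|\le\eta p_j$ for all $j$. Condition on a pilot history with these properties.

Split $\mathbf p$ into cells in the same way as $\mathbf q$. This leaves $\Delta$ unchanged, and it preserves (7) by Jensen's inequality. Every cell now satisfies
$$
q_j\le\frac1r,\qquad \frac1{3r}\le p_j\le\frac2r. \tag{8}
$$

**Positivity of the kernel.** For an array $v$, put $\mathbf a_b=\gamma(\mathbf v_b-\mathbf q)$ and
$$
\boldsymbol\mu(v)=\gamma\sum_b\mathbf v_b,\qquad S(v)=\operatorname{diag}\boldsymbol\mu(v)-\sum_b\mathbf a_b\mathbf a_b^\intercal .
$$
Call $v$ *regular* if $S(v)\succeq\sigma^2I$ and every entry of $\boldsymbol\mu(v)$ is at most $4m$. The claim is that $K_v$ is a probability distribution whenever $v$ is regular.

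With $u_j=e^{z_j}-1$, expand
$$
\Psi(\mathbf z):=\kappa\mathbf q\cdot\mathbf u+\sum_b\log(1+\mathbf a_b\cdot\mathbf u)=\boldsymbol\mu(v)\cdot\mathbf z+\tfrac12\mathbf z^\intercal S(v)\mathbf z+R(\mathbf z),
$$
where $R$ has real coefficients and only terms of degree at least three. Differentiation gives
$$
\partial_j\Psi=e^{z_j}\Big\{\kappa q_j+\sum_b\frac{a_{bj}}{1+\mathbf a_b\cdot\mathbf u}\Big\}.
$$
Here $\|\mathbf a_b\|_1\le2L$ and $\kappa q_j+\sum_b|a_{bj}|\le6m$. Since $L\ge1$, the absolute values of the degree $t$ coefficients of $\partial_j\Psi$ sum to at most the coefficient of $x^t$ in
$$
\frac{6m\,e^{Lx}}{1-2(e^{Lx}-1)}.
$$
For $Lx\le1/4$, the terms of degree at least two in this series total $O(mL^2x^2)$. Take $B=22\varepsilon$ and $x=3B$. Then
$$
\sum_{\alpha:\,\alpha_j\ge1}|R_\alpha|x^{|\alpha|}\le\sum_\alpha\alpha_j|R_\alpha|x^{|\alpha|}=O(mL^2\varepsilon^3)=O\Big(\frac{L^2(\log N/\eta)^{3/2}}{\sqrt m}\Big).
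$$
By (6), condition (4) holds.

For $\mathbf y\in\mathbb R^d$, define
$$
F(\mathbf y)=\sum_{\boldsymbol\omega}e^{R(\mathrm i\boldsymbol\omega)}\prod_j\chi(\omega_j)e^{-\sigma^2\omega_j^2/2-\mathrm i\omega_jy_j},
$$
where the sum is over $\boldsymbol\omega\in\Omega^d$ with every $|\omega_j|\le\varepsilon$. Expanding $e^R$ shows that $F(\mathbf y)=\langle e^R\rangle\prod_j\psi(y_j)$, for the functional with
$$
\mu_j(t)=(-1)^t\psi^{(t)}(y_j)/\psi(y_j).
$$
Lemmas 5.1 and 5.2 give $F>0$ everywhere.

Finally, let $\mathbf G$ be normal with mean $\boldsymbol\mu(v)$ and covariance $S(v)-\sigma^2I$. Inserting its characteristic function in (2) gives
$$
K_v(\mathbf x)=M^{-d}\,\mathrm EF(\mathbf x-\mathbf G)>0 .
$$
This proves the claim.

**The mean kernel.** Let $v^{(0)}=(\mathbf p,\ldots,\mathbf p)$. Let $\Pi$ be the law of independent Poisson variables with means $\theta_j=\kappa p_j$. This step shows that
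$$
\|K_{v^{(0)}}-(\Pi\bmod M)\|_1\le3\eta+N^{-1}. \tag{9}
$$

Write generating functions in the variables $1+u_j$, so that $\Pi$ has generating function $e^{\boldsymbol\theta\cdot\mathbf u}$. Let $e_\alpha$ be the signed measure with generating function
$$
e^{\boldsymbol\theta\cdot\mathbf u}\prod_j\frac{(\sqrt{\theta_j}\,u_j)^{\alpha_j}}{\sqrt{\alpha_j!}}.
$$
The densities $de_\alpha/d\Pi$ are the Charlier polynomials, which are orthonormal in $L^2(\Pi)$.

Put $\mathbf a=\gamma(\mathbf p-\mathbf q)$. Apart from the factors $\chi$, the transform of $K_{v^{(0)}}$ is
$$
e^{\boldsymbol\theta\cdot\mathbf u}\sum_{t\ge0}h_t(\mathbf a\cdot\mathbf u)^t,\qquad\text{where}\quad\sum_th_tz^t=\{(1+z)e^{-z}\}^J .
$$
Here $h_0=1$ and $h_1=0$. Since $|(1+z)e^{-z}|\le e^{|z|^2/2}$, Cauchy's estimate gives $h_t^2\le(eJ/t)^t$. Let $\nu=\sum_\alpha\nu_\alpha e_\alpha$ be the measure with this generating function. By the multinomial theorem,
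$$
\sum_{|\alpha|=t}\nu_\alpha^2=h_t^2\,t!\Big(\sum_j\frac{a_j^2}{\theta_j}\Big)^t\le h_t^2\,t!\Big(\frac\Delta J\Big)^t\le(e\eta)^t .
$$
The $\ell_1$ norm of a measure is at most the $L^2(\Pi)$ norm of its density. Hence
$$
\|\nu-\Pi\|_1\le3\eta,\qquad \sum_\alpha4^{|\alpha|}\nu_\alpha^2\le2. \tag{10}
$$

It remains to account for $\chi$. Reduce all measures modulo $M$, which does not increase $\ell_1$ norms. Let $T_j$ multiply the Fourier transform by $\chi(\omega_j)$, so that $K_{v^{(0)}}=\prod_jT_j\,\nu$.

The one-dimensional factor $e_{j,t}$ of $e_\alpha$ has Fourier transform of modulus $y^{t/2}e^{-y/2}/\sqrt{t!}$, where $y=\theta_j|e^{\mathrm i\omega}-1|^2$. On $\mathbb Z_M$, the $\ell_1$ norm is at most the sum of the moduli of the Fourier coefficients. The Cauchy–Schwarz inequality therefore gives
$$
\sum_{t\ge0}2^{-t}\|(T_j-I)e_{j,t}\|_1\le\sqrt2\sum_{\omega\in\Omega}(1-\chi(\omega))e^{-y/4}\le2M^{-3}.
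$$
The last inequality uses $y/4\ge\sigma^2\varepsilon^2/\pi^2\ge10\log M$ for $|\omega|>\varepsilon$.

For a set $A$ of cells, write $\nu=\sum_\beta e_\beta\otimes\nu^\beta$, where $\beta$ ranges over multi-indices on $A$ and $\nu^\beta$ is a measure on the other coordinates. By (10), $\|\nu^\beta\|_1\le2\cdot2^{-|\beta|}$. Consequently,
$$
\Big\|\prod_{j\in A}(T_j-I)\,\nu\Big\|_1\le2(2M^{-3})^{|A|}.
$$
Summing over nonempty $A$ gives $\|K_{v^{(0)}}-\nu\|_1\le2\{(1+2M^{-3})^d-1\}\le N^{-1}$. Together with (10), this proves (9).

**Removing the irregular arrays.** For irregular $V$ the signed kernel may be very large, so a small probability of irregularity would not suffice. A stopping argument avoids this problem. Put
$$
v^{(b)}=(\mathbf V_1,\ldots,\mathbf V_b,\mathbf p,\ldots,\mathbf p).
$$
By (2) and (7), $K_{v^{(b)}}$ is a martingale in $b$.

Let $A_b=(\mathbf V_b-\mathbf q)(\mathbf V_b-\mathbf q)^\intercal$, which has norm at most 2. By (7) and Cauchy–Schwarz,
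$$
(\mathbf p-\mathbf q)(\mathbf p-\mathbf q)^\intercal\preceq\mathrm E_{b-1}A_b\preceq(1+\eta)L^{-1}D.
$$
Define the matrix martingale
$$
Y_b=\sum_{l\le b}\big\{\gamma\operatorname{diag}(\mathbf V_l-\mathbf p)-\gamma^2(A_l-\mathrm E_{l-1}A_l)\big\}.
$$
Using (8),
$$
S(v^{(b)})\succeq\kappa\{1-(1+\eta)\gamma/L\}D+Y_b\succeq\eta\kappa D+Y_b\succeq3\sigma^2I+Y_b .
$$
The increments of $Y_b$ have norm at most $3L^2$. Their conditional expected squares are at most $(2\gamma^2+8\gamma^4/L)D\preceq10\gamma L^2D$, and these sum to a matrix of norm at most $20mL^2$.

Each coordinate of $\boldsymbol\mu(v^{(b)})$ is also a martingale. It starts at a value at most $2m$, has increments at most $L$ in modulus, and has total conditional variance at most $2mL$.

Let $T$ be the first $b\le J$ at which $\lambda_{\min}(Y_b)<-\sigma^2$ or some coordinate of $\boldsymbol\mu(v^{(b)})$ exceeds $3m$. Put $T=\infty$ if there is no such $b$. By (3) and (6), for an absolute $c_0>0$,
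$$
\Pr\{T\le J\}\le4r\exp(-c_0\eta^2m/L^2)\le\eta .
$$
The bounds on the increments show that $v^{(T\wedge J)}$ is always regular. So $K_{v^{(T\wedge J)}}$ is always a probability distribution. By optional stopping its mean is $K_{v^{(0)}}$. It equals the kernel used by the procedure whenever $T>J$. The law of the table drawn in step (iv) is therefore within $\eta$ of $K_{v^{(0)}}$ in total variation.

**Conclusion.** Under $\Pi$, the total count lies between $(1-\eta)\kappa$ and $M-1$, except with probability at most $(\eta^2\kappa)^{-1}\le\eta$. Given the total, a random listing of a Poisson table is an independent sample from $\mathbf p$. Combining this with (9) and the preceding steps, the output has error $O(\eta)$ and size $(1-O(\eta))N$. ∎

### 5.3 Proof of Proposition 3.1

Take the two-category DAR(1) chain that holds with probability $(c-1)/(c+1)$ and otherwise redraws from $\mathbf p$. Compare $p_1=1/2+t$ with $p_1=1/2-t$, where $t^2=1/(2N)$. For large $N$, both chains are reversible members of the class.

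Put $w=1/(c+1)$. From either state, the two transition distributions have Hellinger affinity
$$
w\sqrt{1-4t^2}+\sqrt{(1-w)^2-4w^2t^2}=1-\frac{1+O(1/N)}{n}.
$$
The affinity of the two runs is therefore $e^{-1}+O(1/N)$, uniformly in $c$. The affinity of the two independent samples of size $k$ is $(1-4t^2)^{k/2}\le e^{-k/N}$.

The distance $(1-\text{affinity})^{1/2}$ is a metric. It cannot increase under a randomized map, and it is at most the square root of the total variation distance. A conversion with error $\delta$ must thus satisfy
$$
\sqrt{1-e^{-k/N}}\le\sqrt{1-e^{-1}+O(1/N)}+2\sqrt\delta .
$$
For small $\delta$ and large $N$, this forces $k\le(1+\eta)N$. ∎

### 5.4 Proof of Proposition 3.2

Let $P$ be reversible and satisfy (A2) with constant $1/2$. Put $a=4/(c+1)\le1$. The kernel $(1-a)I+aP$ satisfies (A2) with constant $(c-1)/(c+1)\le\lambda$, and hence satisfies (A3). By Markov's inequality, a run of length $n$ from this kernel can be simulated from $\lceil100N\rceil+1$ draws of $P$, except with probability $1/25$.

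Rename the latter length $n$. It suffices to prove the bound, with $n$ in place of $N$, for conversions with error $0.3$ for these chains $P$. Both $n$ and $r/n$ may be assumed larger than any given absolute constant.

**The chain.** Put
$$
R=\lfloor r/2\rfloor,\quad h=\Big\lfloor\frac{\log n}8\Big\rfloor,\quad w=n^{-1/2},\quad s=\Big\lceil\frac{3\log n}{\log(R/(100n))}\Big\rceil,\quad k=\Big\lceil\frac{8(s+1)n}h\Big\rceil .
$$
Then $k\le17sn/h\le n$, and $k$ is of the order stated in the proposition. It is enough to rule out a conversion of this size.

The hidden states are divided into classes. Class 0 has $R$ states and probability $1-w$. There are also $n^2$ *special* classes, each with $h$ states and probability $w/n^2$. The law $\pi$ is uniform within each class. At each step the chain redraws from $\pi$ with probability $1/2$, and otherwise redraws uniformly within its current class. This chain is reversible and satisfies (A2) with constant $1/2$.

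Label the states of class 0 by $1,\ldots,R$. Give each special state an independent uniform label from the same set. Then apply a uniformly random injection from $\{1,\ldots,R\}$ to $\{1,\ldots,R'\}$, where $R'=n^3R$. Every resulting labeling satisfies (A1). Probabilities below are averaged over the labeling.

Let $\mathcal E$ be the event that a list of $k$ categories has the following three properties.

1. All its entries are in the image of the injection.
2. It has at least $k/2$ distinct entries.
3. No special class has more than $s$ states whose labels appear in the list.

**Independent draws.** Draw $k$ hidden states independently from $\pi$. Except with probability $1/n$, no two lie in the same special class. Given this, their labels are independent and uniform, so property 2 fails with probability at most $k/R$.

In each special class, the states that were not drawn have labels independent of the list. Property 3 therefore fails with probability at most
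$$
n^2\binom hs\Big(\frac kR\Big)^s\le n^2\Big(\frac{ehk}{sR}\Big)^s\le n^2\Big(\frac{100n}R\Big)^s\le\frac1n .
$$
Thus $\mathcal E$ has probability at least $0.9$.

**Converted draws.** Call a maximal stay in a special class a *visit*. The probability that some special class is visited twice is at most $w^2=1/n$. At this cost, the hidden path and the observations may be generated by giving each visit a fresh independent labeling of its class.

Use the times divisible by $h+1$ as separators, and call the $h$ times between consecutive separators a *window*. A window is *planted* if it stays in one special class and passes through each of its $h$ states once. It is *open* if both separators are in class 0 and the window is either planted or entirely in class 0.

Condition on which windows are open and on the hidden states outside them. By the Markov property, the open windows are planted independently, each with probability at least
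$$
\frac w2\cdot2^{-(h-1)}\cdot\frac{h!}{h^h}\cdot\frac{1-w}2\ \ge\ \frac w4(2e)^{-h}\ \ge\ n^{-3/4}.
$$
The labels in an open window are independent and uniform whether or not it is planted. Hence the planting indicators are conditionally independent of the observations and of the output of any conversion.

The expected time spent in special classes is $\sqrt n$. With probability $1-o(1)$, at most $2n/h$ times lie outside open windows. Also, the probability that the output contains an unobserved label in the image of the injection is at most $kR/(R'-R)=o(1)$.

Mark a time if its label appears in the output. Outside the exceptional events just described, properties 1 and 2 imply that at least $4(s+1)n/h$ times are marked. Open windows with at most $s$ marks account for at most $sn/h$ of them. So at least $n/h^2$ open windows have more than $s$ marks.

Given that there are this many, the probability that none of them is planted is at most $\exp(-n^{1/4}/h^2)=o(1)$. A planted window with more than $s$ marks violates property 3. Thus $\mathcal E$ has probability $o(1)$ for the converted draws.

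For some fixed labeling, the total variation error of the conversion therefore exceeds $0.8$. This contradicts the assumed error $0.3$. ∎
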